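\documentclass[a4paper,12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\HS}{\mathrm{HS}}

\title[A short proof of higher order concentration]{A short proof of higher order concentration under a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G\"otze and Sambale proved an exponential moment bound for $|f|^{1/d}$ under a Poincar\'e inequality, where $f$ is centered, its $d$-th derivative is bounded, and its lower order derivatives satisfy matching $L^2$ bounds. We give a short proof of this theorem, with a better constant. It rests on an explicit majorant of $|f|^{1/d}$ whose gradient has length at most one almost everywhere, and it needs neither $L^p$ inequalities nor a recursion over the derivatives.
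\end{abstract}

\maketitle

\section{Introduction}

This note is about concentration of measure for functions which need not be Lipschitz but have a bounded derivative of some order $d$. We show that the main theorem of F.~G\"otze and H.~Sambale \cite{G-S} on such functions reduces in one step to first order concentration.

Concentration bounds in terms of higher order derivatives were obtained by R.~Adamczak and P.~Wolff \cite{A-W} from Sobolev-type inequalities, and by S.\,G.~Bobkov, F.~G\"otze and H.~Sambale \cite{B-G-S} from logarithmic Sobolev inequalities. Poincar\'e inequalities are the subject of \cite{G-S}, and the survey \cite{S} puts these and other settings into one framework. In all of these papers, an inequality between the $L^p$ norms of a function and of its gradient is applied to one derivative after another, and concentration is then read off from the growth of the moments. Multilevel bounds under a general concentration assumption on Lipschitz functions appear in the early versions of C.~Louart's preprint \cite{Lo}, where they are derived from a calculus for random Lipschitz constants.

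We use the setting of \cite{G-S}. Throughout, $d \ge 1$ is an integer, $G \subset \mathbb{R}^n$ is open, $\mu$ is a Borel probability measure on $G$, and $\lVert \cdot \rVert_p$ is the norm of $L^p(\mu)$. We say that $\mu$ satisfies a \emph{Poincar\'e inequality} with constant $\sigma^2$, where $\sigma > 0$, if
\begin{equation}\label{PI}
\mathrm{Var}_\mu(u) \le \sigma^2 \int_G |\nabla u|^2 \, d\mu
\end{equation}
for all bounded smooth $u \colon G \to \mathbb{R}$. For $f \in \mathcal{C}^d(G)$ and $1 \le k \le d$, the $k$-th derivative $f^{(k)}(x)$ is a $k$-linear form, and we put
$$
|f^{(k)}(x)|_\Op = \sup_{|v_1| = \dots = |v_k| = 1} f^{(k)}(x)[v_1, \dots, v_k], \qquad
\lVert f^{(k)} \rVert_{\Op,p} = \big\lVert \, |f^{(k)}|_\Op \big\rVert_p .
$$
For $k = 0$ we read $|f^{(0)}|_\Op = |f|$. The result to be proved is \cite[Theorem 1.1]{G-S}:

\begin{theorem}\label{main}
Suppose that $\mu$ satisfies \eqref{PI}. Let $f \in \mathcal{C}^d(G)$ have mean zero, and let
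\begin{align}
\lVert f^{(k)} \rVert_{\Op,2} &\le \sigma^{d-k} \qquad (1 \le k \le d-1), \label{low}\\
\lVert f^{(d)} \rVert_{\Op,\infty} &\le 1. \label{top}
\end{align}
Then
\begin{equation}\label{concl}
\int_G \exp\Big( \frac{|f|^{1/d}}{6\sigma} \Big) \, d\mu \le 2.
\end{equation}
\end{theorem}

The constant given in \cite{G-S} is $12\e$ in place of $6$. As there, $G$ need not be convex, $\mu$ need not have a density, and \eqref{top} is required only $\mu$-almost everywhere.

The idea is to treat all derivatives at once, by means of the function
\begin{equation}\label{defF}
F = \max\Big\{ 2\sigma, \ |f|^{1/d}, \ |f^{(1)}|_\Op^{1/(d-1)}, \ \dots, \ |f^{(d-1)}|_\Op \Big\}.
\end{equation}
Where the $k$-th derivative attains this maximum, it has size $F^{d-k}$, and the next derivative has size at most $F^{d-k-1}$. This forces $|\nabla F| \le 1$. By Chebyshev's inequality, $F = 2\sigma$ on more than half of the space. What remains is the exponential integrability of a function with bounded gradient, which takes a few lines. Whatever $d$ is, the Poincar\'e inequality is used twice: once for $f$, and once for an exponential of $F$. The passage to $\mu \otimes \mu$, the $L^p$ Poincar\'e inequalities, their iteration and the summation of moments in \cite{G-S} all become unnecessary.

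Both ingredients have a history. The exponential integrability of Lipschitz functions under \eqref{PI} goes back to M.~Gromov and V.\,D.~Milman \cite{G-M}, and testing \eqref{PI} on exponentials is the method of S.~Aida, T.~Masuda and I.~Shigekawa \cite{A-M-S}; see also \cite[Section 3.1]{L}. Maxima of roots of derivatives, similar to \eqref{defF}, serve as slowly varying control functions in the work on sums of squares that began with C.~Fefferman and D.\,H.~Phong \cite{F-P}; see S.\,F.~MacDonald \cite{M} for arbitrary orders. Our contribution is to use such a function for concentration of measure, which to our knowledge has not been done before.

Two companion results of \cite{G-S} follow with little extra work. The first is Theorem 1.2 of that paper. Here $|f^{(k)}|_\HS$ is the Euclidean norm of the array of all partial derivatives $\partial_{i_1 \dots i_k} f$, and $\lVert f^{(k)} \rVert_{\HS,2}$ is its $L^2(\mu)$ norm.

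\begin{corollary}\label{centered}
Suppose that $\mu$ satisfies \eqref{PI}. Let $f \in \mathcal{C}^d(G)$ and all its partial derivatives of order less than $d$ have mean zero. If $\lVert f^{(d)} \rVert_{\HS,2} \le 1$ and $\lVert f^{(d)} \rVert_{\Op,\infty} \le 1$, then \eqref{concl} holds.
\end{corollary}

The second is a multilevel tail bound, for which we replace the roots in \eqref{defF} by weights.

\begin{proposition}\label{tails}
Suppose that $\mu$ satisfies \eqref{PI}. Let $f \in \mathcal{C}^d(G)$ have mean zero, and let $a_k = \lVert f^{(k)} \rVert_{\Op,2}$, $1 \le k < d$, and $a_d = \lVert f^{(d)} \rVert_{\Op,\infty}$ be finite. Then for all $t > 0$, with the convention $t/0 = \infty$,
$$
\mu(|f| \ge t) \le 4 \exp\Big( -\frac{\eta_f(t)}{4\e} \Big), \qquad \text{where} \quad
\eta_f(t) = \frac{\sqrt{2}}{\sigma} \min_{1 \le k \le d} \Big( \frac{t}{a_k} \Big)^{1/k}.
$$
\end{proposition}

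The bound in \cite[Corollary 1.3]{G-S} is $\e^2 \exp(-\eta_f(t)/(d\e))$, so our constant in the exponent is worse for $d < 4$ and better for $d > 4$. We do not treat the weighted Poincar\'e inequalities which are also studied there.

\subsection*{Outline}
Section 2 contains the proofs, which rely on none of the results cited above. In Section 3 we apply the same majorant to measures for which only the concentration of Lipschitz functions is known.

\section{Proofs}

Since $F$ is not smooth, we define, for any continuous $g \colon G \to \mathbb{R}$,
$$
|\nabla g|(x) = \limsup_{y,z \to x, \ y \ne z} \frac{|g(y) - g(z)|}{|y-z|}.
$$
This function is upper semicontinuous, and it is finite everywhere exactly when $g$ is locally Lipschitz. For $g \in \mathcal{C}^1(G)$ it is the length of the gradient. Truncating $g$ does not increase it, and $|\nabla T(g)| \le |T'(g)| \, |\nabla g|$ at $x$ if $g$ is locally Lipschitz and $T$ is $\mathcal{C}^1$ near $g(x)$. If $g$ is the maximum of finitely many continuous functions $g_k$, then
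\begin{equation}\label{maxrule}
|\nabla g|(x) \le \max\big\{ |\nabla g_k|(x) \colon g_k(x) = g(x) \big\},
\end{equation}
because the other $g_k$ stay below $g$ near $x$. Finally, \eqref{PI} extends to
\begin{equation}\label{PILip}
\lVert u \rVert_2^2 \le \Big( \int_G u \, d\mu \Big)^2 + \sigma^2 \lVert \nabla u \rVert_2^2
\qquad \text{for locally Lipschitz } u \in L^1(\mu).
\end{equation}
This is the usual smoothing step, which the proof in \cite{G-S} needs as well. We write it out at the end of the section.

The main point is the following lemma, which involves no measure.

\begin{lemma}\label{majorant}
For $f \in \mathcal{C}^d(G)$ and $\sigma > 0$, the function $F$ in \eqref{defF} satisfies
$$
|\nabla F| \le \max\{ 1, |f^{(d)}|_\Op \} \qquad \text{on } G.
$$
\end{lemma}

\begin{proof}
Write $D_k = |f^{(k)}|_\Op$. For $0 \le k < d$ and any segment $[y,z] \subset G$, the mean value theorem gives
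$$
|D_k(y) - D_k(z)| \le |f^{(k)}(y) - f^{(k)}(z)|_\Op \le |y-z| \max_{[y,z]} D_{k+1}.
$$
Letting $y,z \to x$, we obtain the familiar inequality (cf.\ \cite[Lemma 4.1]{B-G-S})
\begin{equation}\label{next}
|\nabla D_k| \le D_{k+1}.
\end{equation}
By \eqref{maxrule}, it is enough to bound $|\nabla D_k^{1/(d-k)}|$ at points where $D_k^{1/(d-k)} = F$. At such a point $D_k = F^{d-k} > 0$, so that
$$
\big| \nabla D_k^{1/(d-k)} \big| \le \frac{D_{k+1}}{(d-k) \, F^{d-k-1}} .
$$
For $k < d-1$ the right-hand side is at most $1$, since $D_{k+1} \le F^{d-k-1}$ by the definition of $F$. For $k = d-1$ it equals $D_d$.
\end{proof}

Next we prove the classical first order bound in the form we need.

\begin{lemma}\label{first}
Suppose that $\mu$ satisfies \eqref{PI}. Let $g \ge 0$ be locally Lipschitz, with $|\nabla g| \le 1$ $\mu$-almost everywhere and $\mu(g > 0) \le 1/2$. Then, for $0 < c < \sqrt{2}$,
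$$
\int_G \e^{cg/\sigma} \, d\mu \le \Big( 1 - \frac{c}{\sqrt{2}} \Big)^{-2}.
$$
\end{lemma}

\begin{proof}
By monotone convergence, we may replace $g$ by $\min(g,N)$ and so assume it bounded. The function $u = \e^{cg/(2\sigma)} - 1$ vanishes on a set of measure at least $1/2$, so $(\int u \, d\mu)^2 \le \frac12 \lVert u \rVert_2^2$ by the Cauchy--Schwarz inequality. Moreover, $|\nabla u| \le \frac{c}{2\sigma}(1+u)$ almost everywhere. Hence, by \eqref{PILip},
$$
\lVert 1+u \rVert_2 - 1 \le \lVert u \rVert_2 \le \sqrt{2} \, \sigma \lVert \nabla u \rVert_2 \le \frac{c}{\sqrt{2}} \, \lVert 1+u \rVert_2 .
$$
Thus $\lVert 1+u \rVert_2 \le (1 - c/\sqrt{2})^{-1}$, and squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As $f$ has mean zero, \eqref{PILip} gives $\lVert f \rVert_2 \le \sigma \lVert \nabla f \rVert_2 \le \sigma^d$. So \eqref{low} also holds for $k = 0$, and by Chebyshev's inequality,
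\begin{equation}\label{half}
\mu(F > 2\sigma) \le \sum_{k=0}^{d-1} \mu\big( |f^{(k)}|_\Op > (2\sigma)^{d-k} \big) \le \sum_{k=0}^{d-1} 4^{-(d-k)} < \frac13 .
\end{equation}
By Lemma \ref{majorant} and \eqref{top}, $F$ is locally Lipschitz with $|\nabla F| \le 1$ almost everywhere. We apply Lemma \ref{first} to $g = F - 2\sigma$ with $c = 1/6$. Since $|f|^{1/d} \le F$,
\[
\int_G \exp\Big( \frac{|f|^{1/d}}{6\sigma} \Big) \, d\mu
\le \e^{1/3} \Big( 1 - \frac{1}{6\sqrt{2}} \Big)^{-2}
\le \frac75 \cdot \Big( \frac87 \Big)^2 < 2. \qedhere
\]
\end{proof}

In \cite[Theorem 2.2]{S}, condition \eqref{low} is relaxed to $\lVert f^{(k)} \rVert_{\Op,1} \le \sigma^{d-k}$. In our setting this variant follows from Theorem \ref{main}, with $6\sqrt{2}$ in place of $6$. Indeed, \eqref{PILip} and \eqref{next} then give $\lVert D_k \rVert_2^2 \le \sigma^{2(d-k)} + \sigma^2 \lVert D_{k+1} \rVert_2^2$ for $1 \le k < d$. Together with \eqref{top}, this yields $\lVert D_k \rVert_2^2 \le (d-k+1)\sigma^{2(d-k)} \le (2\sigma^2)^{d-k}$, so the theorem applies with $\sqrt{2}\,\sigma$ in place of $\sigma$.

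\begin{proof}[Proof of Corollary \ref{centered}]
As in \cite{G-S}, apply \eqref{PILip} to each partial derivative of order $k$ and add up. This gives $\lVert f^{(k)} \rVert_{\HS,2} \le \sigma \lVert f^{(k+1)} \rVert_{\HS,2}$ for $1 \le k < d$. Hence $\lVert f^{(k)} \rVert_{\Op,2} \le \lVert f^{(k)} \rVert_{\HS,2} \le \sigma^{d-k}$, which is \eqref{low}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tails}]
By \eqref{PILip} we have $\lVert f \rVert_2 \le \sigma a_1$, so we may assume $a_1 > 0$. Put $\eta = \eta_f(t)$ and $r = \sigma\eta/(2\sqrt{2})$, so that $r^k a_k \le 2^{-k} t$ for $1 \le k \le d$. Let
$$
M = \max\{ t, \, D_0, \, r D_1, \, \dots, \, r^{d-1} D_{d-1} \}, \qquad g = r \log(M/t).
$$
Since $r^d D_d \le t$ almost everywhere, \eqref{maxrule} and \eqref{next} show that $r |\nabla M| \le M$, and hence $|\nabla g| \le 1$, almost everywhere. Also $\lVert f \rVert_2 \le \sigma t/(2r) = \sqrt{2} \, t/\eta$. If $\eta \ge 4$, Chebyshev's inequality therefore gives
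$$
\mu(g > 0) \le \sum_{k=0}^{d-1} \mu(r^k D_k > t) \le \frac{2}{\eta^2} + \sum_{k=1}^{d-1} 4^{-k} < \frac12 .
$$
By Lemma \ref{first} with $c = 1/\sqrt{2}$ and Markov's inequality,
$$
\mu(|f| \ge \e t) \le \mu(g \ge r) \le 4 \e^{-r/(\sqrt{2}\sigma)} = 4 \e^{-\eta/4}.
$$
For $\eta < 4$ this bound exceeds $1$ and holds trivially. Now replace $t$ by $t/\e$, and note that $\eta_f(t/\e) \ge \eta_f(t)/\e$.
\end{proof}

It remains to supply the smoothing step.

\begin{proof}[Proof of \eqref{PILip}]
Truncating at $\pm N$ and letting $N \to \infty$, we may assume that $u$ is bounded. Take a locally finite smooth partition of unity $(\chi_i)_{i \ge 1}$ on $G$ with compact supports $K_i \subset G$. On each $K_i$, the mollifications of $u$ converge uniformly to $u$, and the lengths of their gradients are uniformly bounded with pointwise upper limit at most $|\nabla u|$. Given $\varepsilon > 0$, Fatou's lemma thus provides mollifications $u_i$ with
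$$
(1 + |\nabla \chi_i|) \, |u_i - u| \le 2^{-i} \varepsilon \ \text{ on } K_i, \qquad
\int \chi_i |\nabla u_i|^2 \, d\mu \le \int \chi_i |\nabla u|^2 \, d\mu + 2^{-i} \varepsilon .
$$
The function $v = \sum_i \chi_i u_i$ is smooth, and $|v - u| \le \varepsilon$. Since $\sum_i \nabla \chi_i = 0$, we have $\nabla v = \sum_i \chi_i \nabla u_i + \sum_i (u_i - u) \nabla \chi_i$. By convexity, $\lVert \nabla v \rVert_2 \le (\lVert \nabla u \rVert_2^2 + \varepsilon)^{1/2} + \varepsilon$. Apply \eqref{PI} to $v$ and let $\varepsilon \to 0$.
\end{proof}

\section{Applications}

Because Lemma \ref{majorant} is a pointwise statement, it can be combined with first order bounds other than Lemma \ref{first}. If $G$ is convex and $f^{(d)}$ is bounded on all of $G$, no functional inequality is needed, provided that an $L^2$ bound on $f$ takes the place of the centering.

\begin{proposition}\label{general}
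Let $G$ be convex, and let $\alpha \colon (0,\infty) \to [0,1]$ be such that $\mu(g > r) \le \alpha(r)$ for all $r > 0$ and all $1$-Lipschitz functions $g$ on $G$ with $\mu(g > 0) \le 1/2$. Let $f \in \mathcal{C}^d(G)$ satisfy $|f^{(d)}|_\Op \le 1$ everywhere on $G$, and $\lVert f^{(k)} \rVert_{\Op,2} \le \sigma^{d-k}$ for some $\sigma > 0$ and all $0 \le k < d$. Then
$$
\mu\big( |f| > (2\sigma + r)^d \big) \le \alpha(r) \qquad (r > 0).
$$
\end{proposition}

\begin{proof}
By Lemma \ref{majorant}, $|\nabla F| \le 1$ everywhere on the convex set $G$, so $F$ is $1$-Lipschitz. The estimate \eqref{half} uses only the $L^2$ bounds. We may therefore take $g = F - 2\sigma$, and the claim follows from $|f| \le F^d$.
\end{proof}

For example, the standard Gaussian measure $\gamma_n$ on $\mathbb{R}^n$ satisfies \eqref{PI} with $\sigma = 1$, and it satisfies the assumption of Proposition \ref{general} with $\alpha(r) = \e^{-r^2/2}$ (see \cite{L}). So if $f \in \mathcal{C}^d(\mathbb{R}^n)$ has mean zero and satisfies \eqref{low} and \eqref{top} for $\mu = \gamma_n$ and $\sigma = 1$, then
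$$
\gamma_n\big( |f| > (2+r)^d \big) \le \e^{-r^2/2} \qquad (r > 0).
$$
In the Gaussian case, the same function $F$ thus accounts for the exponent $2/d$ obtained in \cite{B-G-S}.

\end{document}
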